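# A Short Proof of Exponential Stability for Primal-Dual Fault-Tolerant Control of Strictly Passive Cyber-Physical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the closed-loop stability theorem of Syed, Machado and Schiffer for a linear network controlled by augmented primal-dual gradient dynamics. The setting is a smooth, strongly convex cost with affine constraints of full row rank. We replace the matrix analysis behind the theorem with three scalar estimates. For plants that are strictly passive at the prescribed rate, as the original argument requires, this proves the theorem for all of its controller parameters, with a weaker tuning condition and a decay rate at least as large. The printed hypotheses do not imply that passivity property, and we show by example that the theorem is false as printed. Our proof also repairs it: the conclusion holds for every Hurwitz plant once one free controller parameter exceeds an explicit threshold.

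**Index Terms:** Fault-tolerant control, primal-dual dynamics, passivity, exponential stability, microgrids.

## I. Introduction

After a fault, a cyber-physical system (CPS) such as a microgrid must move to an operating point that is compatible with its remaining capacity. The fault-tolerant control (FTC) scheme of Syed, Machado and Schiffer [1] selects this point by convex optimization. It reaches the point by coupling the plant to the augmented primal-dual gradient dynamics (Aug-PDGD) of Qu and Li [2], in the manner of control by interconnection (CbI) [3]. Theorem 1 of [1] asserts that the closed loop is exponentially stable, with an explicit rate.

The main difficulty is a dissipation inequality for the Aug-PDGD. Following [2], the proof in [1] expresses the error dynamics through a state-dependent matrix, examines the vertices of a cube of diagonal matrices, and bounds a Schur complement term by term. Tang, Qu and Li [4] treat the diagonal and off-diagonal parts of the same Lyapunov function separately, but still rely on state-dependent matrices. In [5], a common Lyapunov matrix is constructed by induction over the constraints. The analyses in [6], [7] use firm nonexpansiveness as a quadratic constraint and restrict the penalty parameter, while [8] obtains exponential rates from contraction theory.

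The controller of [1] is built from the Lyapunov matrix of [2], so a certificate based on another matrix does not directly give the passivity that is needed. We keep that matrix and that controller, and contribute the following.

- For a smooth, strongly convex cost and affine constraints of full row rank, we prove the dissipation inequality by three scalar estimates (Lemma 2). No state-dependent matrix, vertex argument or Schur complement is used.
- We deduce global exponential stability (Theorem 1). If the plant has the passivity property asserted in [1, Lemma 1], every tuning allowed in [1] is covered. For other Hurwitz plants, one more lower bound on the controller parameter $c$ suffices.
- We show that some correction is unavoidable: under the printed hypotheses of [1], both stability and the stated rate can fail (Proposition 1).

Several ingredients are borrowed. The storage function and the bound on $c$ come from [2], the interconnection and the composite Lyapunov function from [1], and the diagonal/off-diagonal splitting from [4]. Our first estimate is also known. It appears, for instance, in the proof of [8, Theorem 3.2], where it feeds an invariance argument; see also [9]. Offsetting a shortage of passivity by an excess is classical [10, Ch. 6]. The simplification comes from keeping the multiplier residual as a variable, so that its dissipation absorbs the off-diagonal terms directly.

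### Notation

Norms are Euclidean or spectral, $\|x\|_P^2=x^\top Px$, and $\mathrm{col}(\cdot)$ stacks its arguments. A bar marks an equilibrium value, and $\tilde x=x-\bar x$. Vector inequalities and maxima are componentwise. An equilibrium $\bar z$ is globally exponentially stable with rate $\tau$ if there is a $k$ such that all solutions satisfy $\|\tilde z(t)\|\le k\exp(-\tau t)\|\tilde z(0)\|$ for $t\ge0$.

## II. CPS Model

### A. Subsystems and their interconnection

The network consists of the subsystems
$$
\dot x_i=A_ix_i+B_iu_i+d_i+G_iw_i,\qquad y_i=C_ix_i,\qquad z_i=E_ix_i,
$$
for $i=1,\dots,N$, with constant $d_i$ and coupling $w_i=\sum_j\Omega_{i,j}z_j$. The plant hypotheses of [1] are:

- **(H1)** The triples $(A_i,B_i,C_i)$ and $(A_i,G_i,E_i)$ are minimal and strictly positive real (SPR).
- **(H2)** $\Omega_{i,j}=-\Omega_{j,i}^\top$ for $i\ne j$.
- **(H3)** For $u=0$, the network has an exponentially stable equilibrium that meets the operating constraints.

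### B. Compact model

Stack the signals, let $A,B,C,E,G$ be the corresponding block-diagonal matrices, and put $\Omega=[\Omega_{i,j}]$. Then
$$
\Sigma_{\rm p}:\quad \dot x=A_{\rm p}x+Bu+d,\qquad y=Cx,\qquad A_{\rm p}=A+G\Omega E, \tag{1}
$$
where $u$ and $y$ have the same dimension. We need only the following consequence of (H1)–(H3).

**Assumption 1.** $A_{\rm p}$ is Hurwitz.

**Lemma 1.** Let Assumption 1 hold and let
$$
0<\tau_1<2\min_i\{-\mathrm{Re}\,\lambda_i(A_{\rm p})\}. \tag{2}
$$
There are $P_1\succ0$ and $\gamma\ge0$ such that, relative to any steady state of (1), the function $S_{\rm p}=\frac12\|\tilde x\|_{P_1}^2$ satisfies
$$
\dot S_{\rm p}\le-\tau_1S_{\rm p}+\tilde y^\top\tilde u+\gamma\|\tilde u\|^2. \tag{3}
$$

**Proof.** Since $A_{\rm p}+\frac{\tau_1}2\mathbf I$ is Hurwitz, the equation $A_{\rm p}^\top P_1+P_1A_{\rm p}+\tau_1P_1=-\mathbf I$ has a solution $P_1\succ0$. Then
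$$
\dot S_{\rm p}+\tau_1S_{\rm p}-\tilde y^\top\tilde u=-\tfrac12\|\tilde x\|^2+\tilde x^\top(P_1B-C^\top)\tilde u,
$$
so (3) holds with $\gamma=\frac12\|P_1B-C^\top\|^2$. ∎

We call the plant *strictly passive with rate $\tau_1$* if (3) holds with $\gamma=0$ for some $P_1\succ0$.

**Remark 1.** Suppose that $\Omega^\top=-\Omega$ and that each subsystem has one storage matrix $\Pi_i\succ0$ for both of its ports:
$$
A_i^\top\Pi_i+\Pi_iA_i\preceq-\tau_1\Pi_i,\qquad \Pi_iB_i=C_i^\top,\qquad \Pi_iG_i=E_i^\top.
$$
Then $P_1=\mathrm{blkdiag}(\Pi_i)$ gives $\gamma=0$, because $\tilde z^\top\Omega\tilde z=0$. In contrast, [1, Lemma 1] claims $\gamma=0$ for every $\tau_1$ in (2) from (H1)–(H3) alone. It relies on a positive definite solution of $A_{\rm p}^\top P_1+P_1A_{\rm p}=-\tau_1P_1$, but under (2) the only solution is $P_1=0$.

## III. Problem Statement and Solution Approach

### A. Problem statement

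From now on, (1) is the post-fault plant. Its target steady state $\bar\xi=\mathrm{col}(\bar x,\bar y,\bar u)$ solves
$$
\min_\xi\ J(\xi)\quad\text{subject to}\quad R_{\rm eq}\xi=b,\quad R_{\rm ineq}\xi\le h. \tag{4}
$$
The equality constraints include the steady-state relations, so that
$$
\bar y=C\bar x,\qquad A_{\rm p}\bar x+B\bar u+d=0. \tag{5}
$$
The remaining rows encode operating limits. We must show that the controller of [1] stabilizes this steady state exponentially.

### B. Solution approach

We show that the controller dissipates its storage at the rate found in [1], [2], with a multiple of $\|\tilde\xi\|^2$ to spare. Every term that does not cancel when the loop is closed involves only $\tilde\xi$, so this surplus can absorb it.

## IV. The Primal-Dual FTC Scheme

### A. The Aug-PDGD

The next two assumptions are those of [1], except that $J$ need not be twice differentiable.

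**Assumption 2.** $J$ is $\mu$-strongly convex and has an $\ell$-Lipschitz gradient, with $0<\mu\le\ell$.

**Assumption 3.** The matrix $R=\mathrm{col}(R_{\rm eq},R_{\rm ineq})$ satisfies $\kappa_1\mathbf I\preceq RR^\top\preceq\kappa_2\mathbf I$, with $0<\kappa_1\le\kappa_2$.

Fix $\eta,\rho>0$, and write $\nu=\mathrm{col}(\nu_{\rm eq},\nu_{\rm ineq})$ and $\theta=\mathrm{col}(\xi,\nu)$. Put
$$
\phi=\nu_{\rm ineq}+\rho(R_{\rm ineq}\xi-h),\qquad g=\max(\phi,0),\qquad e=g-\nu_{\rm ineq}.
$$
We call $e$ the multiplier residual. The Aug-PDGD vector field is $f(\theta)=\mathrm{col}(f_\xi,\eta f_\nu)$, where
$$
f_\xi=-\nabla J(\xi)-R_{\rm eq}^\top\nu_{\rm eq}-R_{\rm ineq}^\top g,\qquad f_\nu=\mathrm{col}(R_{\rm eq}\xi-b,\ e/\rho). \tag{6}
$$

Problem (4) is feasible because $R$ is onto, and it has a unique minimizer $\bar\xi$ by strong convexity. Since the constraints are affine, there are Karush–Kuhn–Tucker multipliers [11, Ch. 5]:
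$$
\nabla J(\bar\xi)+R^\top\bar\nu=0,\qquad\bar\nu_{\rm ineq}\ge0,\qquad\bar\nu_{\rm ineq}^\top(R_{\rm ineq}\bar\xi-h)=0.
$$
Complementarity gives $\bar g=\bar\nu_{\rm ineq}$. Hence $f(\bar\theta)=0$ at $\bar\theta=\mathrm{col}(\bar\xi,\bar\nu)$.

### B. Dissipation and the CbI law

The controller storage is $S_{\rm c}=\tilde\theta^\top P_2\tilde\theta$, where
$$
P_2=\begin{bmatrix}\eta c\,\mathbf I&\eta R^\top\\ \eta R&c\,\mathbf I\end{bmatrix},\qquad c\ge20\,\ell\,q_\rho^2q_\eta^2\,\frac{\kappa_2}{\kappa_1}, \tag{7}
$$
with $q_\rho=\max(\frac{\rho\kappa_2}\mu,\frac\ell\mu)$ and $q_\eta=\max(\frac\eta{\ell\rho},\frac\ell\mu)$. Two further lower bounds on $c$ are imposed in [1]; we do not need them.

Since $q_\rho,q_\eta\ge\ell/\mu\ge1$, we have $c\ge20\mu q_\rho$, $c\mu\ge20(\mu q_\rho)(\ell q_\eta)$ and $c\mu\ge20(\ell q_\eta)^2$. Therefore
$$
c\ge20\max(\mu,\ \rho\kappa_2),\qquad c\mu\ge20\max\big(\eta\kappa_2,\ \ell^2,\ \eta^2/\rho^2\big). \tag{8}
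$$

**Lemma 2.** Let Assumptions 2 and 3 hold, let $c$ satisfy (7), and put $\tau_2=\eta\kappa_1/(2c)$. Then $P_2\succ0$ and, for all $\theta$,
$$
2\tilde\theta^\top P_2f(\theta)\le-\tau_2S_{\rm c}-\eta c\mu\|\tilde\xi\|^2. \tag{9}
$$

**Proof.** Let $W=\eta\|\tilde\xi\|^2+\|\tilde\nu\|^2$. By (8), $c^2\ge c\mu\ge20\eta\kappa_2$, so
$$
|S_{\rm c}-cW|=2\eta|\tilde\nu^\top R\tilde\xi|\le\sqrt{\eta\kappa_2}\,W\le\tfrac c2W.
$$
Thus $P_2\succ0$ and $S_{\rm c}\le2cW$. Using (8) again,
$$
\tau_2S_{\rm c}\le\eta\kappa_1W\le\tfrac12\eta c\mu\|\tilde\xi\|^2+\eta\kappa_1\|\tilde\nu\|^2. \tag{10}
$$

With $\delta=\nabla J(\xi)-\nabla J(\bar\xi)$, the field (6) reads
$$
f_\xi=-\delta-R^\top\tilde\nu-R_{\rm ineq}^\top e,\qquad f_\nu=\mathrm{col}(R_{\rm eq}\tilde\xi,\ e/\rho).
$$
We bound the three terms of
$$
\tfrac1\eta\,\tilde\theta^\top P_2f=c\,(\tilde\xi^\top f_\xi+\tilde\nu^\top f_\nu)+\tilde\nu^\top Rf_\xi+\eta\,f_\nu^\top R\tilde\xi. \tag{11}
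$$

Both $g$ and $\phi-g$ are componentwise nondecreasing functions of $\phi$. Their deviations from equilibrium, which are $\tilde\nu_{\rm ineq}+e$ and $\rho R_{\rm ineq}\tilde\xi-e$, therefore have a nonnegative inner product. Together with strong convexity, this gives
$$
\begin{aligned}
\tilde\xi^\top f_\xi+\tilde\nu^\top f_\nu
&=-\tilde\xi^\top\delta-\tfrac1\rho\|e\|^2-\tfrac1\rho(\tilde\nu_{\rm ineq}+e)^\top(\rho R_{\rm ineq}\tilde\xi-e)\\
&\le-\mu\|\tilde\xi\|^2-\tfrac1\rho\|e\|^2.
\end{aligned}
$$
For the other two terms, Young's inequality gives
$$
\begin{aligned}
\tilde\nu^\top Rf_\xi&\le-\tfrac12\|R^\top\tilde\nu\|^2+\tfrac12\|\delta+R_{\rm ineq}^\top e\|^2
\le-\tfrac{\kappa_1}2\|\tilde\nu\|^2+\ell^2\|\tilde\xi\|^2+\kappa_2\|e\|^2,\\[1mm]
\eta f_\nu^\top R\tilde\xi&=\eta\|R_{\rm eq}\tilde\xi\|^2+\tfrac\eta\rho\,\tilde\xi^\top R_{\rm ineq}^\top e
\le\Big(\eta\kappa_2+\tfrac{\eta^2}{4\rho^2}\Big)\|\tilde\xi\|^2+\kappa_2\|e\|^2.
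\end{aligned}
$$
Insert these three estimates in (11). By (8), the coefficient $2\kappa_2-c/\rho$ of $\|e\|^2$ is negative, and $\ell^2+\eta\kappa_2+\eta^2/(4\rho^2)\le c\mu/4$. Hence
$$
2\tilde\theta^\top P_2f\le-\tfrac32\eta c\mu\|\tilde\xi\|^2-\eta\kappa_1\|\tilde\nu\|^2.
$$
Adding (10) proves (9). ∎

Write the primal controller state as $\xi=\mathrm{col}(\hat x,\hat y,\hat u)$, and define the selection matrices by $M_y\theta=\hat y$ and $M_u\theta=\hat u$. The controller and interconnection of [1] are
$$
\dot\theta=f(\theta)+B_{\rm pd}(M_y\theta-y),\qquad u=M_u\theta,\qquad B_{\rm pd}=\tfrac12P_2^{-1}M_u^\top. \tag{12}
$$

## V. Conditions for Closed-Loop Stability

Let $\Sigma_{\rm cl}$ be the closed loop (1), (12). The tuning condition of [1, Theorem 1] is
$$
\eta\kappa_1\epsilon\min(\eta,1)>\beta:=\lambda_{\max}(M_u^\top M_y+M_y^\top M_u), \tag{13}
$$
with $\epsilon\in(0,1)$. Its conclusion is that, for $\tau_1$ as in (2), the unique equilibrium of $\Sigma_{\rm cl}$ is exponentially stable with rate
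$$
\tfrac12\min(\tau_1,\tau_{2,e}),\qquad\tau_{2,e}=\tau_2-\frac{\beta}{2\epsilon c\min(\eta,1)}. \tag{14}
$$

**Theorem 1.** Let Assumptions 1–3 hold, let $\eta,\rho>0$, and let $c$ satisfy (7). Fix $\tau_1$ as in (2), and take any $P_1\succ0$ and $\gamma\ge0$ for which (3) holds.

(i) If
$$
\eta c\mu\ge\gamma+\tfrac12, \tag{15}
$$
then $(\bar x,\bar\theta)$ is the only equilibrium of $\Sigma_{\rm cl}$, and it is globally exponentially stable with rate $\frac12\min(\tau_1,\tau_2)$.

(ii) If $\gamma=0$, or more generally $\gamma\le19$, then (13) implies (15). In particular, the equilibrium is then globally exponentially stable with the rate (14).

**Proof.** (i) The point $(\bar x,\bar\theta)$ is an equilibrium by (5) and $f(\bar\theta)=0$. The closed-loop vector field is globally Lipschitz, so solutions exist for all time. By (12),
$$
\dot S_{\rm c}=2\tilde\theta^\top P_2f(\theta)+\tilde u^\top(M_y\tilde\theta-\tilde y).
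$$
By (3) and (9), the function $S=S_{\rm p}+S_{\rm c}$ therefore satisfies
$$
\dot S\le-\tau_1S_{\rm p}-\tau_2S_{\rm c}-\eta c\mu\|\tilde\xi\|^2+\gamma\|\tilde u\|^2+\tilde u^\top M_y\tilde\theta.
$$
The vectors $\tilde u=M_u\tilde\theta$ and $M_y\tilde\theta$ are disjoint blocks of $\tilde\xi$, so the last two terms sum to at most $(\gamma+\frac12)\|\tilde\xi\|^2$. Thus (15) gives $\dot S\le-\min(\tau_1,\tau_2)S$. Since $S$ is a positive definite quadratic form, the stated rate follows. Global convergence excludes any other equilibrium.

(ii) The matrix in (13) exchanges the blocks $\hat y$ and $\hat u$ and annihilates the others, so $\beta=1$. Hence (13) implies $\eta^2\kappa_2>1$, and (8) gives $\eta c\mu\ge20\eta^2\kappa_2>20$. Finally, $\tau_{2,e}<\tau_2$. ∎

**Remark 2.** The case $\gamma=0$ of part (ii) is the theorem of [1] with the plant property on which its proof rests. Now take any plant satisfying (H1)–(H3) and any $\tau_1$ in (2). Lemma 1 supplies a $\gamma$ that does not depend on the controller. By part (i), the full conclusion of [1] holds whenever also $c\ge(\gamma+\frac12)/(\eta\mu)$. This choice is always available, since [1] bounds $c$ only from below.

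The next result is not part of the stability proof. It shows that a condition such as (15) cannot be omitted.

**Proposition 1.** There are data satisfying all printed hypotheses of [1, Theorem 1] for which $\Sigma_{\rm cl}$ is unstable. There are also such data, with the whole network SPR, for which the rate (14) fails for some $\tau_1$ in (2).

**Proof.** See the Appendix. ∎

## VI. Application to DC Microgrids

Stacking the cluster models of [1] gives
$$
\begin{aligned}
C_{\rm f}\dot V_{\rm f}&=-Y_{\rm load}V_{\rm f}-\mathcal B_{\rm f}I_{\rm a}+I_{\rm f}-I_{\rm load},\\
L_{\rm a}\dot I_{\rm a}&=-R_{\rm a}I_{\rm a}+\mathcal B_{\rm f}^\top V_{\rm f}+\mathcal B_{\rm s}^\top V_{\rm s}.
\end{aligned}
$$
The state $x=\mathrm{col}(V_{\rm f},I_{\rm a})$ contains bus voltages and line currents. The input $u=\mathrm{col}(I_{\rm f},V_{\rm s})$ contains injected currents and source voltages. The matrices $\mathcal B_{\rm f},\mathcal B_{\rm s}$ are incidence matrices, and we take $C_{\rm f},L_{\rm a},Y_{\rm load},R_{\rm a}$ to be diagonal and positive definite.

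We use the power-conjugate output $y=\mathrm{col}(V_{\rm f},\mathcal B_{\rm s}I_{\rm a})$, rather than the full state used in [1]. With $P_1=\mathrm{blkdiag}(C_{\rm f},L_{\rm a})$,
$$
\dot S_{\rm p}=-\|\tilde V_{\rm f}\|_{Y_{\rm load}}^2-\|\tilde I_{\rm a}\|_{R_{\rm a}}^2+\tilde y^\top\tilde u.
$$
Let $a$ be the smallest diagonal entry of $C_{\rm f}^{-1}Y_{\rm load}$ and $L_{\rm a}^{-1}R_{\rm a}$. Then (2) and (3) hold with $\gamma=0$ for every $\tau_1\in(0,2a)$. Under Assumptions 2 and 3, any tuning with (7) and $\eta c\mu\ge\frac12$ therefore stabilizes the optimal post-fault operating point globally, with rate $\frac12\min(\tau_1,\tau_2)$.

## VII. Conclusions

Under Assumptions 2 and 3, the dissipation inequality behind the scheme of [1] follows from the monotonicity of $\max(\cdot,0)$ and $\min(\cdot,0)$ together with Young's inequality. It yields the stability theorem of [1] for plants that are strictly passive at the prescribed rate. For other Hurwitz plants the printed statement can fail, and condition (15) restores it.

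## Appendix

### A. Proof of Proposition 1

*The data.* For $0<\alpha<1$ and $\omega\ge0$, take two identical subsystems with
$$
A_i=\begin{bmatrix}-1&0\\0&-\alpha\end{bmatrix},\quad B_i=\begin{bmatrix}1\\1\end{bmatrix},\quad C_i=\begin{bmatrix}1&-\frac\alpha2\end{bmatrix},\quad \Omega_{1,2}=\Omega_{2,1}=\begin{bmatrix}0&-\omega\\ \omega&0\end{bmatrix},
$$
and with $G_i=E_i=\mathbf I$, $d_i=0$ and $\Omega_{i,i}=0$. Let $J=\frac12\|\xi\|^2$, and impose only the constraints (5). The closed loop is then linear.

Both triples are minimal, and $(s\mathbf I-A_i)^{-1}$ is SPR. The function $\frac1{s+1}-\frac{\alpha/2}{s+\alpha}$ is also SPR, because it is stable and its real part at $s=\mathrm j\sigma$ is
$$
\frac1{1+\sigma^2}-\frac{1/2}{1+\sigma^2/\alpha^2}\ge\frac1{2(1+\sigma^2)}.
$$
Moreover, $\Omega^\top=-\Omega$ and $A_{\rm p}+A_{\rm p}^\top\preceq-2\alpha\mathbf I$. Thus (H1)–(H3) hold.

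At the limit point $\alpha=\omega=0$, each subsystem contributes to $R$ the independent rows $(-1,0,1,0)$, $(-1,0,0,1)$ and $(0,0,0,1)$, in its own variables. Hence Assumption 3 holds with fixed $\kappa_1,\kappa_2$ for all $(\alpha,\omega)$ near $(0,0)$. The tuning conditions of [1] involve the data only through $\mu,\ell,\kappa_1,\kappa_2$. We can therefore fix admissible $\rho,\epsilon,\eta,c$ independently of $(\alpha,\omega)$. Then $\tau_{2,e}>0$ is fixed, and we take $\alpha<\tau_{2,e}/2$.

*The characteristic equation.* The subspace on which the variables of the two subsystems agree is invariant. On it, $\Sigma_{\rm cl}$ is the loop (1), (12) for the single-input plant $(A_1+\Omega_{1,2},B_1,C_1)$, with the same constants. Let $H(s)$ be the transfer function of this plant, and write its controller as $\dot\theta=F\theta-B_{\rm pd}y$.

Lemma 2 and $\eta c\mu>20$ give $2\theta^\top P_2F\theta\le-\tau_2\|\theta\|_{P_2}^2$. For real $s>-\tau_2/2$, the vector $\zeta=(s\mathbf I-F)^{-1}B_{\rm pd}$ is thus well defined and nonzero, and
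$$
K(s):=M_u\zeta=2\zeta^\top P_2(s\mathbf I-F)\zeta\ge(2s+\tau_2)\|\zeta\|_{P_2}^2>0.
$$
This also holds at $\alpha=\omega=0$, since Lemma 2 does not use Assumption 1.

The function $\Delta=1+HK$ is continuous on $(-\alpha,\infty)$ and tends to $1$ at infinity. Each of its zeros in this interval is a closed-loop eigenvalue.

*Instability.* Let $\alpha=\omega^2$. Then
$$
H(0)=\frac{\alpha-\omega-\alpha(1+\omega)/2}{\alpha+\omega^2}=\frac14-\frac1{2\omega}-\frac\omega4 .
$$
As $\omega\downarrow0$, this tends to $-\infty$, while $K(0)$ tends to its positive value at $\alpha=\omega=0$. For small $\omega$ we get $\Delta(0)<0$, so $\Sigma_{\rm cl}$ has a positive eigenvalue.

*Failure of the rate.* Let $\omega=0$, so that the network is decoupled and SPR. As $s\downarrow-\alpha$, we have $H(s)\to-\infty$ and $K(s)\to K(-\alpha)>0$. Hence $\Sigma_{\rm cl}$ has a real eigenvalue $s_0>-\alpha$. Choose $\tau_1\in(0,2\alpha)$ with $\tau_1/2>-s_0$. This $\tau_1$ satisfies (2), and the rate (14) equals $\tau_1/2$ because $2\alpha<\tau_{2,e}$. The mode $\exp(s_0t)$ does not decay at that rate. ∎
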